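\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\textup{var}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\hb}{\bar{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coroll}{Corollary}
\newtheorem*{algTGS}{Algorithm TGS}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Variance Bound\\ for Tempered Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Zanella and Roberts that bounds the asymptotic variance of the Tempered Gibbs Sampler by that of the random-scan Gibbs Sampler.
The proof works on general state spaces and consists of expanding one square, built from two finite sums.
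It uses no ordering theorem for Markov chains, no operator inverse and no spectral theory.
It also gives the constant $b$ in place of the original $b^2$, and a simple example shows that $b$ is optimal.
\end{abstract}

\section{Introduction}
A Markov chain can often be made to mix faster by running it on a flattened version of its target, at the price of reweighting the output.
The Tempered Gibbs Sampler (TGS) of \citet{ZR} applies this idea to the random-scan Gibbs Sampler (GS), one coordinate at a time.
The main guarantee for the method, Theorem 1 of that paper, is that the asymptotic variances of the two schemes satisfy
\begin{equation}\label{eq:ZR}
\var(h,TGS)\leq b^2\,\var(h,GS)+b^2\,\var_f(h)
\qquad\hbox{for all }h\in L^2(\sX,f)\,.
\end{equation}
Here $f$ is the target and $b$ is the supremum of the ratio of its full conditionals to the flattened ones.

Comparisons of this type go back to \citet{Peskun}, \citet{CPS} and \citet{Tierney}; see \citet{NR} for an elementary treatment of finite state spaces.
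The work closest to ours is \citet[Thm.2]{FV}, who compare an importance-weighted reversible chain with an unweighted one, given Harris ergodicity, bounded weights and an inequality between Dirichlet forms.
Checking their hypotheses is the shortest route to \eqref{eq:ZR} that we know of, but most of the work then lies in the ordering theorem.
On general state spaces, the short proofs of such theorems have four steps \citep[see][Sec.4]{AV}.
One replaces each kernel $P$ by $\lambda P$ with $\lambda<1$, expresses $(I-\lambda P)^{-1}$ through a variational formula, compares the two regularised variational problems, and recovers the asymptotic variances as $\lambda\uparrow 1$ from their spectral representation.

In this paper we prove \eqref{eq:ZR} directly from the definition of the algorithm.
A single identity compares the two Dirichlet forms and shows that the autocovariances of TGS, like those of GS, are non-negative.
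It is then enough to bound partial sums of autocovariances, and a telescoping argument does this in a few lines.
The resulting inequality has $b$ in place of $b^2$.
For Harris ergodic chains it could also be obtained by combining Proposition \ref{prop:basic} below with the theorem of Franks and Vihola, so our main contribution is the argument rather than the constant.

Section \ref{sec:scheme} recalls the sampler and derives the identity.
Section \ref{sec:analysis} proves the bound, shows that it is attained, and explains how asymptotic variances must be understood for a self-normalised estimator.
Section \ref{sec:discussion} comments on the scope of the argument.
The proof of \eqref{eq:ZR} is complete by the end of Section \ref{sec:comparison}, and no result of \citet{ZR} is used.

\section{The sampling scheme}\label{sec:scheme}
Let $f$ be a probability density on $\sX=\sX_1\times\dots\times\sX_d$ with respect to a product of $\sigma$-finite measures.
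For each $i$ and $\x_{-i}$, let $g(x_i|\x_{-i})$ be a probability density on $\sX_i$ that is absolutely continuous with respect to the full conditional $f(x_i|\x_{-i})$.
On the set where $f>0$, define
\[
p_i(\x)=\frac{g(x_i|\x_{-i})}{f(x_i|\x_{-i})}\,,\qquad
Z(\x)=\frac1d\sum_{i=1}^d p_i(\x)\,,\qquad
w(\x)=\frac{1}{Z(\x)}\,,\qquad
b=\sup_{i,\x}\frac{1}{p_i(\x)}\,.
\]
We assume $b<\infty$, since otherwise \eqref{eq:ZR} has no content.
Note that $b\geq1$ and $w\leq b$.

\begin{algTGS}
From the current state $\x$:
\begin{enumerate}
\item choose the index $i$ with probability $p_i(\x)/(dZ(\x))$;
\item replace $x_i$ by a draw from $g(\cdot|\x_{-i})$;
\item record the resulting state together with its weight $w$.
\end{enumerate}
\end{algTGS}

GS is the special case $g=f$, in which $Z=w=1$, so every statement about TGS has a counterpart for GS.
Denote the two transition operators by $P_{TGS}$ and $P_{GS}$, write $\langle u,v\rangle_\pi=\E_\pi[uv]$, and define the Dirichlet forms
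\[
\D_{TGS}(u)=\langle u,(I-P_{TGS})u\rangle_{fZ}\,,\qquad
\D_{GS}(u)=\langle u,(I-P_{GS})u\rangle_{f}\,.
\]
Since $f\leq b\,fZ$, we have $L^2(\sX,fZ)\subseteq L^2(\sX,f)$.

\begin{proposition}\label{prop:basic}
The function $fZ$ integrates to one and $P_{TGS}$ is $fZ$-reversible.
For all $u\in L^2(\sX,fZ)$,
\[
\langle u,P_{TGS}u\rangle_{fZ}\geq0\,,\qquad
\D_{TGS}(u)\geq0\,,\qquad
\D_{GS}(u)\leq b\,\D_{TGS}(u)\,.
\]
\end{proposition}
\begin{proof}
Put $G_iu(\x_{-i})=\int u(\x)g(x_i|\x_{-i})dx_i$, so that $P_{TGS}v=(dZ)^{-1}\sum_i p_i\,G_iv$.
Because $f(\x)p_i(\x)=f(\x_{-i})g(x_i|\x_{-i})$, for non-negative $u$ and $v$ we have
\begin{equation}\label{eq:identity}
\langle u,P_{TGS}v\rangle_{fZ}
=\frac1d\sum_{i=1}^d\E_f[p_i\,u\,G_iv]
=\frac1d\sum_{i=1}^d\E_f[(G_iu)(G_iv)]\,.
\end{equation}
The case $u=v=1$ shows that $fZ$ integrates to one, and symmetry in $u$ and $v$ is reversibility.
Hence $P_{TGS}$ is a self-adjoint contraction on $L^2(\sX,fZ)$, and \eqref{eq:identity} extends to that space by linearity.
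Taking $v=u$ gives the first inequality.
Subtracting \eqref{eq:identity} for the pair $(u,u)$ from \eqref{eq:identity} for the pair $(u^2,1)$ gives
\[
\D_{TGS}(u)
=\frac1d\sum_{i=1}^d\E_f\big[G_i(u^2)-(G_iu)^2\big]
=\frac1d\sum_{i=1}^d\E_f\Big[\min_{a\in\R}\int(u(\x)-a)^2g(x_i|\x_{-i})dx_i\Big]\geq0\,.
\]
The same formula with $f(x_i|\x_{-i})$ in place of $g(x_i|\x_{-i})$ gives $\D_{GS}(u)$.
The last inequality thus follows from $f(x_i|\x_{-i})\leq b\,g(x_i|\x_{-i})$.
\end{proof}

\begin{remark}
The ideas in this proof are classical.
TGS is a data augmentation scheme \citep[Remark 2]{ZR}, and \eqref{eq:identity} is the positivity identity of \citet{LWK} for such schemes.
Comparing two variances by writing them as minima is the perturbation argument of \citet{HS}.
See \citet{QJW} for a similar coordinatewise comparison of Dirichlet forms, for hybrid Gibbs samplers.
\end{remark}

\section{Analysis of the asymptotic variance}\label{sec:analysis}
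Fix $h\in L^2(\sX,f)$, let $\hb=h-\E_f[h]$, and let $\x^{(1)},\x^{(2)},\dots$ be the stationary TGS chain.
The TGS estimator of $\E_f[h]$ is $\hat h_n^{TGS}=\sum_{t=1}^n w(\x^{(t)})h(\x^{(t)})/\sum_{t=1}^n w(\x^{(t)})$, and its error satisfies
\begin{equation}\label{eq:ratio}
\sqrt n\,\big(\hat h_n^{TGS}-\E_f[h]\big)=\frac{A_n}{\bar w_n}\,,\qquad
A_n=\frac1{\sqrt n}\sum_{t=1}^n(w\hb)(\x^{(t)})\,,\qquad
\bar w_n=\frac1n\sum_{t=1}^n w(\x^{(t)})\,.
\end{equation}
As usual for a ratio estimator, its asymptotic variance is $\var(h,TGS)=\lim_{n\to\infty}\var(A_n)$.
For GS, where $\bar w_n=1$, this is exactly $\var(h,GS)=\lim_{n\to\infty}n\,\var(\hat h_n^{GS})$.
We return to the denominator $\bar w_n$ in Section \ref{sec:ratio}.

Under $fZ$, the function $w\hb$ has mean zero and variance $\E_f[\hb^2w]\leq b\,\var_f(h)<\infty$.
We can therefore define the autocovariances
\[
c_t=\langle w\hb,P_{TGS}^t(w\hb)\rangle_{fZ}\,,\qquad
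\gamma_t=\langle\hb,P_{GS}^t\hb\rangle_f\,,\qquad t\geq0\,.
\]
They are non-negative by Proposition \ref{prop:basic}, since $c_{2k}=\langle u,u\rangle_{fZ}$ and $c_{2k+1}=\langle u,P_{TGS}u\rangle_{fZ}$ with $u=P_{TGS}^k(w\hb)$.
Monotone convergence in $\var(A_n)=c_0+2\sum_{t=1}^{n-1}(1-t/n)c_t$ shows that both asymptotic variances exist in $[0,\infty]$, and that
\begin{equation}\label{eq:series}
\var(h,TGS)+\E_f[\hb^2w]=2\sum_{t=0}^\infty c_t\,,\qquad
\var(h,GS)+\var_f(h)=2\sum_{t=0}^\infty\gamma_t\,.
\end{equation}
The first formula is a rearrangement of the expression for $\var(h,TGS)$ in \citet[Lemma 1]{ZR}.

\subsection{Direct comparison of the two samplers.}\label{sec:comparison}
Since $b\geq1$, the following theorem implies \eqref{eq:ZR}.

\begin{theorem}\label{thm:main}
If $h\in L^2(\sX,f)$, then
\begin{equation}\label{eq:main}
\var(h,TGS)+\E_f[\hb^2w]\leq b\,\var(h,GS)+b\,\var_f(h)\,.
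\end{equation}
\end{theorem}
\begin{proof}
Fix $n\geq1$ and put $s=\sum_{t=0}^{n-1}c_t$ and $S=\sum_{t=0}^\infty\gamma_t$.
By \eqref{eq:series} it suffices to prove $s\leq bS$, and we may assume $S<\infty$.
For $m\geq1$ let
\[
u=\sum_{t=0}^{n-1}P_{TGS}^t(w\hb)\in L^2(\sX,fZ)\,,\qquad
v=\sum_{t=0}^{m-1}P_{GS}^t\hb\in L^2(\sX,f)\,.
\]
Then $\langle u,\hb\rangle_f=\langle u,w\hb\rangle_{fZ}=s$ and, by telescoping,
\[
\D_{TGS}(u)=\sum_{t=0}^{n-1}(c_t-c_{t+n})\leq s\,,\qquad
\D_{GS}(v)=\sum_{t=0}^{m-1}(\gamma_t-\gamma_{t+m})\leq S\,.
\]
Expanding a square and using Proposition \ref{prop:basic},
\begin{align*}
0\leq\D_{GS}(u-bv)
&=\D_{GS}(u)-2b\,\langle u,\hb-P_{GS}^m\hb\rangle_f+b^2\D_{GS}(v)\\
&\leq bs-2bs+2b\,\langle u,P_{GS}^m\hb\rangle_f+b^2S\,.
\end{align*}
As $m\to\infty$ we have $\E_f[(P_{GS}^m\hb)^2]=\gamma_{2m}\to0$, because $S<\infty$.
The remaining inner product therefore tends to zero, which leaves $s\leq bS$.
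\end{proof}

For the mixture conditionals recommended by \citet{ZR}, the bound takes the following form.

\begin{coroll}
Suppose that each $g(x_i|\x_{-i})$ is a mixture giving weight $1/(1+\epsilon)$ to $f(x_i|\x_{-i})$, where $\epsilon>0$.
Then, for all $h\in L^2(\sX,f)$,
\[
\var(h,TGS)\leq(1+\epsilon)\big(\var(h,GS)+\var_f(h)\big)\leq2(1+\epsilon)\,\var(h,GS)\,.
\]
\end{coroll}
\begin{proof}
Here $b\leq1+\epsilon$, and $\var(h,GS)\geq\gamma_0=\var_f(h)$ by \eqref{eq:series}.
\end{proof}

\subsection{An example with equality.}\label{sec:example}
Let $d\geq1$ and $b\geq1$ be arbitrary.
On $\sX=\{-1,0,1\}^d$ take $f(\x)=\prod_i f_0(x_i)$ and $g(x_i|\x_{-i})=g_0(x_i)$, where
\[
f_0(\pm1)=\frac14\,,\quad f_0(0)=\frac12\,,\qquad
g_0(\pm1)=\frac1{4b}\,,\quad g_0(0)=1-\frac1{2b}\,.
\]
The supremum of $f_0/g_0$ is indeed $b$.
The function $h(\x)=x_1$ is centred under $f$, and it satisfies $G_1h=0$, $G_ih=h$ for $i\neq1$, and $p_1h=h/b$.
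Hence $wh=bd\,(I-P_{TGS})h$.
The chain is finite, irreducible and aperiodic, so $P_{TGS}^nh$ converges to a constant and
\[
\sum_{t=0}^{n-1}c_t=bd\,\langle h,h-P_{TGS}^nh\rangle_f\to bd\,\var_f(h)\,.
\]
The case $b=1$ gives $\sum_{t\geq0}\gamma_t=d\,\var_f(h)$, so \eqref{eq:main} holds with equality.
Moreover, $\E_f[h^2w]\leq b\,\var_f(h)$ implies
\[
\frac{\var(h,TGS)}{\var(h,GS)+\var_f(h)}\geq b\Big(1-\frac1{2d}\Big)\,.
\]
Thus $b$ is the smallest dimension-free constant that can replace $b^2$ in \eqref{eq:ZR}.

\subsection{When does self-normalisation matter?}\label{sec:ratio}
\citet{ZR} introduce $\var(h,TGS)$ as $\lim_{n\to\infty}n\,\var(\hat h_n^{TGS})$, and then identify it with the series in \eqref{eq:series}.
We now make this identification precise, under the irreducibility assumption that they use to obtain consistency.
The argument is standard and does not involve any comparison with GS.

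\begin{proposition}\label{prop:clt}
Suppose that TGS is $fZ$-irreducible, $h\in L^2(\sX,f)$ and $\sigma^2=\var(h,TGS)<\infty$.
Then $\sqrt n(\hat h_n^{TGS}-\E_f[h])$ converges in distribution to $N(0,\sigma^2)$.
If the variables $n(\hat h_n^{TGS}-\E_f[h])^2$ are uniformly integrable, then also $n\,\var(\hat h_n^{TGS})\to\sigma^2$.
This is the case whenever $Z$ is bounded, and in particular whenever $\sX$ is finite.
\end{proposition}
\begin{proof}
We use the central limit theorem of \citet[Cor.1.5]{KV}: if $(X_t)$ is a stationary, ergodic and reversible Markov chain, $\varphi$ is centred and square integrable, and the variance of $n^{-1/2}\sum_{t=1}^n\varphi(X_t)$ tends to $\sigma^2<\infty$, then this normalised sum converges in distribution to $N(0,\sigma^2)$.
By irreducibility the stationary TGS chain is ergodic, so this applies to $A_n$.
The ergodic theorem gives $\bar w_n\to\E_{fZ}[w]=1$ almost surely, and the first claim follows from \eqref{eq:ratio} and Slutsky's lemma.
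Under uniform integrability the first two moments converge as well, which gives the second claim.

Finally, the non-negative variables $A_n^2$ converge in distribution, and their means converge to the finite mean $\sigma^2$ of the limit.
They are therefore uniformly integrable \citep[Thm.3.6]{Bill}.
If $Z\leq M$ then $\bar w_n\geq1/M$, so $n(\hat h_n^{TGS}-\E_f[h])^2\leq M^2A_n^2$, and the last claim follows.
\end{proof}

\begin{remark}\label{rmk:moments}
Without an integrability condition, \eqref{eq:ZR} cannot be read as a statement about the exact moments of the ratio.
Take $d=1$, $f$ standard normal, $g$ standard Cauchy and $h(x)=e^x$.
Then $b=\sqrt{2\pi/e}$, the function $Z$ is continuous and bounded away from zero, and $\var(h,GS)=\var_f(h)<\infty$.
The states $x^{(t)}$ are independent Cauchy variables and $\hat h_n^{TGS}\geq\min_{t\leq n}\exp(x^{(t)})$, so
\[
\E[\hat h_n^{TGS}]\geq e^r\Big(\int_r^\infty g(x)dx\Big)^n\to\infty\qquad\hbox{as }r\to\infty\,.
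\]
The estimator thus has infinite mean for every $n$, although it satisfies the central limit theorem.
For general $h$ and $g$, the left-hand side of \eqref{eq:ZR} must therefore be understood as we have defined it, namely as the variance of the limiting Gaussian law.
\end{remark}

\section{Discussion}\label{sec:discussion}
We have derived the comparison between TGS and GS, with its optimal constant, from the identity \eqref{eq:identity} and the inequality $\D_{GS}(u-bv)\geq0$.
Theorem \ref{thm:main} requires neither a spectral gap nor any recurrence assumption on the two chains.

The functions $u$ and $v$ are truncated solutions of Poisson equations, a device familiar from martingale approximation \citep{MW}.
Completing a square is also the algebra behind the variational formula used by \citet{AV}.
The saving comes from combining these two ideas with positivity.
The truncation errors $c_{t+n}$ and $\gamma_{t+m}$ have the right sign and can be dropped, and the only other error vanishes because the terms of a convergent series tend to zero.

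The same feature limits the scope of the argument.
Metropolised updates, such as those that \citet{ZR} use for variable selection, can have negative autocovariances.
They fall outside Algorithm TGS, for which \eqref{eq:ZR} is stated, and for them the general ordering of \citet{FV} remains the natural tool.

\end{document}
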